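# A short proof of an error bound for linear complementarity problems of $B_\pi^R$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Orera and Peña obtained a parameter-free error bound for linear complementarity problems (LCPs) whose matrix is a $B_\pi^R$-matrix of order $n\ge 2$ with $\pi>0$. We prove this bound, and the corresponding bound for the infinity norm of the inverse, by examining the largest component of a vector. The argument needs no matrix factorization, inversion formula or property of $M$-matrices. An example shows that, when the components of $\pi$ add up to one, neither bound can be improved in terms of the quantities that it involves.

**Keywords** Linear complementarity problems, Error bounds, $B_\pi^R$-matrices, Infinity norm of the inverse

**Mathematics Subject Classification** 90C33 · 65G50 · 15A60

## 1 Introduction

This note gives a direct proof of the main result of Orera and Peña [11, Theorem 6], an error bound for LCPs of $B_\pi^R$-matrices with $\pi>0$. LCPs arise in quadratic programming, bimatrix games and equilibrium models. An LCP has exactly one solution for every data vector precisely when its matrix is a $P$-matrix, that is, has only positive principal minors [4]. For such matrices, Chen and Xiang [3] reduced error estimation to bounding the inverses of a family of matrices (see Section 4).

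The $B_\pi^R$-matrices were defined in [10] as an extension of the $B$-matrices of [12]. Error bounds were found for $B$-matrices in [6, 9], and for $B_\pi^R$-matrices with $\pi>0$ in [5, 7], where they involve an auxiliary parameter. That parameter was removed in [11]. The proof in [11] follows the scheme of [6], and we know of no simpler one. It splits the matrix into an $M$-matrix and a rank one matrix, and turns the splitting into a product. One factor is estimated by Varah's bound [13]. The other is inverted by a diagonal similarity and the Sherman–Morrison formula, and its inverse is then estimated row by row.

We replace all these steps by one inequality for the vector of distances from the components of $x$ to the largest of them. Looking at an extreme component is the classical device for diagonally dominant matrices, used also in [13]. The idea of distributing vectors, up to sign, among cones on each of which one row is positive goes back to Hoffman's work on nonsingularity [8]; see also [2]. Our Lemma 1 is a quantitative statement of this kind. The bounds themselves are due to [11], and our contribution is their proof.

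Section 2 contains the definitions and Lemma 1. In Section 3 we deduce the bound for the inverse. Section 4 proves the main result, Theorem 3, which depends only on Lemma 1, and ends with the example on sharpness.

We close with some notation. Matrices are real and of order $n\geq 2$; this restriction is tacit in [11] (see Remark 3). Inequalities between vectors are componentwise, $e:=(1,\dots,1)^T$, and $e_k$ is the $k$th coordinate vector. A *$Z$-matrix* has no positive entry outside its diagonal. In a $Z$-matrix with positive row sums, each diagonal entry exceeds the sum of the absolute values of the other entries of its row. Such a matrix is therefore *strictly diagonally dominant* with positive diagonal.

## 2 A basic lemma on $B_\pi^R$-matrices

We begin with the class introduced in [10].

**Definition 1** Let $\pi\in\mathbf R^n$ be such that $s:=\sum_{j=1}^n\pi_j$ satisfies $0<s\le 1$. A matrix $M=(m_{ij})_{1\le i,j\le n}$, with vector of row sums $R:=Me$, is a *$B_\pi^R$-matrix* if
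$$
R_i>0\quad\text{and}\quad m_{ij}<\pi_jR_i\qquad\text{for all } i \text{ and all } j\ne i. \tag{1}
$$

When $\pi>0$, we put
$$
\gamma_i:=\max_{j\ne i}\Big\{0,\frac{m_{ij}}{\pi_j}\Big\},\qquad
\delta_i:=R_i-s\gamma_i,\qquad
\delta:=\min_i\delta_i,\qquad
\kappa:=\max_j\Big\{\frac{s}{\pi_j}-1\Big\}. \tag{2}
$$
By (1) we have $0\le\gamma_i<R_i$, and so $\delta>0$. Since some $\pi_j$ is at most $s/n$, we also have $\kappa\ge n-1\ge1$.

**Lemma 1** *Let $M$ be a $B_\pi^R$-matrix with $\pi>0$. Let $x\in\mathbf R^n$ satisfy $\pi^Tx\ge0$, and let $x_p$ be a largest component of $x$. Then*
$$
\|x\|_\infty\le\kappa x_p\qquad\text{and}\qquad (Mx)_p\ge\delta_p x_p. \tag{3}
$$

*Proof* The vector $w:=x_pe-x$ is nonnegative, $w_p=0$, and
$$
0\le\pi^Tw=sx_p-\pi^Tx\le sx_p. \tag{4}
$$
Hence $x_p\ge0$ and $w_j\le sx_p/\pi_j$ for every $j$. Thus $-\kappa x_p\le x_p-w_j=x_j\le x_p\le\kappa x_p$, which is the first inequality. For the second, we use $m_{pj}\le\gamma_p\pi_j$ for $j\ne p$, and then (4):
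$$
(Mx)_p=R_px_p-\sum_{j\ne p}m_{pj}w_j\ \ge\ R_px_p-\gamma_p\,\pi^Tw\ \ge\ (R_p-s\gamma_p)x_p. \qquad\square
$$

The condition $\pi^Tx\ge 0$ holds for at least one of $x$ and $-x$, so it is no restriction when norms are estimated.

The next result of [11] allows components of $\pi$ of either sign and is not used later. We include it because the determinant computation given there can be reduced to one identity.

**Theorem 1** ([11, Theorem 2]) *If $M$ is a $B_\pi^R$-matrix, then $\det M>0$.*

*Proof* Let $\sigma:=\pi-\varepsilon e$, with $\varepsilon>0$ so small that $m_{ij}<\sigma_jR_i$ for all $j\ne i$. Then
$$
M(I-e\sigma^T)=M-R\sigma^T
$$
is a $Z$-matrix with row sums $(1-\sigma^Te)R_i>0$. It is strictly diagonally dominant with positive diagonal, so its determinant is positive [1, Chapter 6]. Since $\det(I-e\sigma^T)=1-\sigma^Te>0$, the result follows. $\square$

## 3 Norm bounds for the inverse

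Since $\kappa\le\max_j\{1/\pi_j-1\}$, the following statement contains Theorem 3 of [11].

**Theorem 2** *If $M$ is a $B_\pi^R$-matrix with $\pi>0$, then $M$ is nonsingular and $\|M^{-1}\|_\infty\le\kappa/\delta$.*

*Proof* Let $x\in\mathbf R^n$. After a change of sign we may assume that $\pi^Tx\ge0$. By (3),
$$
\|Mx\|_\infty\ge(Mx)_p\ge\delta x_p\ge\frac{\delta}{\kappa}\|x\|_\infty. \qquad\square
$$

**Remark 1** The bounds of [11] are written with $\max_j\{1/\pi_j-1\}$ in place of $\kappa$. Our constant is smaller when $s<1$, but this is only a normalization: replacing $\pi$ by $\pi/s$ preserves (1) and every $\delta_i$.

**Remark 2** Let $\gamma:=(\gamma_1,\dots,\gamma_n)^T$ and let
$$
B^+:=M-\gamma\pi^T \tag{5}
$$
be the matrix used in [11]. It is a $Z$-matrix with row sums $\delta_i>0$, so it has a nonnegative inverse [1, Chapter 6]. For $x$ and $p$ as in Lemma 1, the $p$th component of
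$$
(B^+)^{-1}Mx=x+(\pi^Tx)(B^+)^{-1}\gamma
$$
is at least $x_p\ge\|x\|_\infty/\kappa$. Therefore $\|M^{-1}\|_\infty\le\kappa\|(B^+)^{-1}\|_\infty$. This is the inequality into which a known estimate of $\|(B^+)^{-1}\|_\infty$ is inserted to obtain Theorem 4 of [11].

## 4 Error bounds for the LCP

Given $M$ and $q\in\mathbf R^n$, the LCP asks for $x\ge0$ such that $Mx+q\ge0$ and $x^T(Mx+q)=0$. Equivalently, the residual $r(x):=\min(x,Mx+q)$, with the minimum taken componentwise, must vanish. For $d\in[0,1]^n$ and $D:=\operatorname{diag}(d_i)$, let
$$
M_D:=I-D+DM,\qquad B_D^+:=I-D+DB^+,
$$
with $B^+$ given by (5). We can now prove the main result.

**Theorem 3** ([11, Theorem 6]) *Let $M$ be a $B_\pi^R$-matrix of order $n\ge2$ with $\pi>0$. For every $d\in[0,1]^n$, the matrix $B_D^+$ is a strictly diagonally dominant $Z$-matrix with positive diagonal, and $M_D$ is nonsingular. Moreover,*
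$$
\max_{d\in[0,1]^n}\|M_D^{-1}\|_\infty\ \le\ \frac{\kappa}{\min\{1,\delta\}}\ \le\
\frac{\max_{i}\left\{\frac1{\pi_i}-1\right\}}{\min_{i}\left\{1,\;R_i-\gamma_i\sum_{j=1}^n\pi_j\right\}}. \tag{6}
$$

*Proof* The off-diagonal entries of $B_D^+$ are $d_i(m_{ij}-\gamma_i\pi_j)\le0$, and its row sums are $1-d_i+d_i\delta_i>0$. This gives the first assertion.

Let $x\in\mathbf R^n$. After a change of sign we may assume that $\pi^Tx\ge0$. By (3),
$$
\|M_Dx\|_\infty\ \ge\ (1-d_p)x_p+d_p(Mx)_p\ \ge\ \min\{1,\delta\}\,x_p\ \ge\ \frac{\min\{1,\delta\}}{\kappa}\,\|x\|_\infty .
$$
So $M_D$ is nonsingular and the first inequality in (6) holds. The second follows from (2) and $s\le1$. $\square$

We did not need to know beforehand that $M$ is a $P$-matrix. This fact, proved in [10], now follows together with the error estimate. The second half of the next proof is the argument of [3].

**Corollary 1** *Under the hypotheses of Theorem 3, $M$ is a $P$-matrix. For every $q$, the unique solution $x^*$ of the LCP satisfies*
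$$
\|x-x^*\|_\infty\le\frac{\kappa}{\min\{1,\delta\}}\,\|r(x)\|_\infty\qquad\text{for all }x\in\mathbf R^n.
$$

*Proof* The continuous function $d\mapsto\det M_D$ has no zero on $[0,1]^n$ and equals $1$ at $d=0$, so it is positive. Its values at the other vertices of the cube are the principal minors of $M$. Hence $M$ is a $P$-matrix, and $x^*$ exists and is unique [4].

For real numbers, $\min(a,b)-\min(a',b')$ lies between $a-a'$ and $b-b'$. Applying this to each component gives $r(x)=r(x)-r(x^*)=M_D(x-x^*)$ for some $d\in[0,1]^n$. Now use (6). $\square$

As observed in [11], the vector $\pi$ need not be given in advance. Suppose that $R>0$ and that the numbers $\mu_j:=\max_{i\ne j}\{0,m_{ij}/R_i\}$ have sum $\mu<1$. Then $\pi_j:=\mu_j+(1-\mu)/n$ defines a positive vector with $s=1$ that satisfies (1). Theorems 2 and 3 apply to it and give Corollaries 2 and 4 of [11].

**Remark 3** Nothing is lost by assuming $n\ge2$. For $n=1$, with $\gamma_1=0$, the left-hand side of (6) equals $1/\min\{1,m_{11}\}$. The bound of [11] is then trivially true if $\pi_1\le1/2$, and false otherwise.

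Finally, we show that for $s=1$ no smaller function of $\pi$ and $\delta$ can be used in Theorem 2 or Theorem 3.

**Example 1** Fix $\pi>0$ with $s=1$ and a number $c>0$. Let $\pi_k$ be a smallest component of $\pi$. For $t>0$, consider
$$
M:=cI+t\,e_k\pi^T.
$$
Here $R_k=c+t$ and $\gamma_k=t$, while $R_i=c$ and $\gamma_i=0$ for $i\ne k$. Thus $M$ is a $B_\pi^R$-matrix with $\delta=c$. Define $x$ by
$$
x_j:=1\quad(j\ne k),\qquad x_k:=-\frac{t(1-\pi_k)}{c+t\pi_k}.
$$
Then $(Mx)_k=0$ and $(Mx)_j=c$ for $j\ne k$, so $\|M^{-1}\|_\infty\ge|x_k|/\delta$.

Next take $D=I$ if $c\le1$, and $D=e_ke_k^T$ if $c>1$. In both cases $\|M_Dx\|_\infty=\min\{1,c\}$, so $\|M_D^{-1}\|_\infty\ge|x_k|/\min\{1,\delta\}$. Since $|x_k|\to1/\pi_k-1=\kappa$ as $t\to\infty$, both bounds are approached arbitrarily closely with $\pi$ and $\delta$ fixed.

## References

1. Berman, A., Plemmons, R. J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
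2. Carnicer, J. M., Goodman, T. N. T., Peña, J. M.: Linear conditions for positive determinants. Linear Algebra Appl. 292, 39–59 (1999)
3. Chen, X., Xiang, S.: Computation of error bounds for P-matrix linear complementarity problems. Math. Program. 106, 513–525 (2006)
4. Cottle, R. W., Pang, J.-S., Stone, R. E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
5. Gao, L., Li, C., Li, Y.: Parameterized error bounds for linear complementarity problems of $B_\pi^R$-matrices and their optimal values. Calcolo 56, Art. 31 (2019)
6. García-Esnaola, M., Peña, J. M.: Error bounds for linear complementarity problems for B-matrices. Appl. Math. Lett. 22, 1071–1075 (2009)
7. García-Esnaola, M., Peña, J. M.: $B_\pi^R$-matrices and error bounds for linear complementarity problems. Calcolo 54, 813–822 (2017)
8. Hoffman, A. J.: On the nonsingularity of real matrices. Math. Comp. 19, 56–61 (1965)
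9. Li, C., Gan, M., Yang, S.: A new error bound for linear complementarity problems for B-matrices. Electron. J. Linear Algebra 31, 476–484 (2016)
10. Neumann, M., Peña, J. M., Pryporova, O.: Some classes of nonsingular matrices and applications. Linear Algebra Appl. 438, 1936–1945 (2013)
11. Orera, H., Peña, J. M.: Error bounds for linear complementarity problems of $B_\pi^R$-matrices. Comput. Appl. Math. 40 (2021)
12. Peña, J. M.: A class of P-matrices with applications to the localization of the eigenvalues of a real matrix. SIAM J. Matrix Anal. Appl. 22, 1027–1037 (2001)
13. Varah, J. M.: A lower bound for the smallest singular value of a matrix. Linear Algebra Appl. 11, 3–5 (1975)
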